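# An exact convergence criterion for split equality mixed equilibrium problems with quasi-nonexpansive mappings and delayed coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Ma, Wang, Chang and Duan for split equality mixed equilibrium problems has two blocks, which exchange their current values at every step. We allow each block to use any convex combination of earlier values of the other block, provided each value receives finite total weight. We treat consistent monotone problems with demiclosed quasi-nonexpansive mappings in real Hilbert spaces. The relaxation and resolvent parameters obey the usual bounds, and the upper bound on the step sizes does not depend on the length of the delays. We prove weak convergence, and strong convergence for semi-compact mappings, when the step sizes have infinite sum and the delays satisfy a scalar balance inequality. Both conditions are necessary for convergence on this class of problems. For constant parameters and one message per step, the criterion says that all but finitely many messages are read exactly once, in any order and with possibly unbounded delays. Applications to mixed variational inequalities and convex minimization are given.

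**MSC:** 47H09; 47J25

**Keywords:** split equality mixed equilibrium problem; quasi-nonexpansive mapping; unbounded delays; weak convergence

## 1 Introduction

Let $H$ be a real Hilbert space and let $\operatorname{Fix}T$ denote the fixed point set of $T:H\to H$. Recall that $T$ is *nonexpansive* if it is $1$-Lipschitz, and *quasi-nonexpansive* if $\operatorname{Fix}T\ne\emptyset$ and $\|Tx-\bar x\|\le\|x-\bar x\|$ for all $x\in H$, $\bar x\in\operatorname{Fix}T$.

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_3$, $B:H_2\to H_3$ are bounded linear operators. We put $\lambda_A=\|A\|^2$ and $\lambda_B=\|B\|^2$. Extending the split feasibility problem of Censor and Elfving [1], Moudafi [2] asked for $x\in C$ and $y\in Q$ with $Ax=By$. Alternating and simultaneous methods for this problem were given in [2, 3].

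For $F:C\times C\to\mathbb R$ and a proper lower semicontinuous convex function $\phi$ on $C$, the mixed equilibrium problem has the solution set
$$MEP(F,\phi)=\{x\in\operatorname{dom}\phi: F(x,u)+\phi(u)-\phi(x)\ge0\ \ \forall u\in C\}.$$
Let $G,\varphi$ be data of the same kind on $Q$, and let $T:H_1\to H_1$, $S:H_2\to H_2$. Put
$$K_1=\operatorname{Fix}T\cap MEP(F,\phi),\qquad K_2=\operatorname{Fix}S\cap MEP(G,\varphi).$$
Ma, Wang, Chang and Duan [4] studied the problem of finding a point of
$$\Gamma=\{(x,y)\in K_1\times K_2: Ax=By\}.$$
In terms of the resolvents recalled in Section 2, their algorithm is
$$\begin{cases}u_n=T^F_{r_n}x_n,\qquad v_n=T^G_{r_n}y_n,\\ x_{n+1}=\alpha_nu_n+(1-\alpha_n)T\bigl(u_n-\rho_nA^*(Au_n-Bv_n)\bigr),\\ y_{n+1}=\alpha_nv_n+(1-\alpha_n)S\bigl(v_n-\rho_nB^*(Bv_n-Au_n)\bigr).\end{cases}\tag{1.1}$$
Their Theorem 3.1 assumes that $\Gamma\neq\emptyset$, that $T,S$ are nonexpansive, and that
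$$0<\alpha\le\alpha_n\le\beta<1,\quad \liminf r_n>0,\quad r_{n+1}-r_n\to0,\quad \varepsilon<\rho_n<\frac2{\lambda_A+\lambda_B}-\varepsilon .$$
It gives weak convergence, and strong convergence when $T,S$ are semi-compact.

Related work has treated quasi-nonexpansive mappings with norm-free step sizes [5], strong convergence through additional projections [6], and vanishing parameters in an anchored split iteration [7]. These methods use current values in the coupling term.

The two blocks of (1.1) interact only through the *messages* $Au_n$ and $Bv_n$, so it is natural to ask what happens when messages arrive late. The classical theory of asynchronous iterations allows unbounded delays for contractions in a block maximum norm [8]. For nonexpansive operators, the step sizes in [9–11] are reduced according to the delays. The splitting method of Combettes and Eckstein [12] uses bounded delays and a coordinating projection. Mishchenko, Iutzeler and Malick [13] allow unbounded delays with delay-independent steps, for finite-dimensional convex minimization with a master node. We know of no earlier result that determines which delays are admissible for (1.1).

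We study the scheme
$$\begin{cases}u_n=T^F_{r_n}x_n,\qquad v_n=T^G_{r_n}y_n,\\ x_{n+1}=\alpha_nu_n+(1-\alpha_n)T\Bigl(u_n-\rho_nA^*\bigl(Au_n-\sum_{j=1}^np_{nj}Bv_j\bigr)\Bigr),\\ y_{n+1}=\alpha_nv_n+(1-\alpha_n)S\Bigl(v_n-\rho_nB^*\bigl(Bv_n-\sum_{j=1}^nq_{nj}Au_j\bigr)\Bigr).\end{cases}\tag{1.2}$$
Step $n$ is *undelayed* if $p_{nn}=q_{nn}=1$. We write $\theta_n=1-\alpha_n$ and $\gamma_n=\theta_n\rho_n$.

**Definition 1.1** The parameters of (1.2) form a *schedule* if:

1. $0<\alpha\le\alpha_n\le\beta<1$, $\inf r_n>0$, and $\{\rho_n\}$ is nonnegative and bounded;
2. $p_{nj},q_{nj}\ge0$ and $\sum_{j=1}^np_{nj}=\sum_{j=1}^nq_{nj}=1$;
3. $\sum_{n\ge j}\gamma_n(p_{nj}+q_{nj})<\infty$ for each $j$.

The *backlogs* of the schedule are the finite numbers
$$\mu_n=\sum_{j\le n<k}\gamma_kp_{kj},\qquad \nu_n=\sum_{j\le n<k}\gamma_kq_{kj}.$$
They measure the weight with which messages produced up to time $n$ will be read after time $n$.

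For a pair $\omega=(f,g)$ of real sequences, put $\|\omega\|_*=\|\omega\|_\infty+E(\omega)^{1/2}$, where
$$E(\omega)=\sum_n\Bigl[|f_{n+1}-f_n|^2+|g_{n+1}-g_n|^2+\gamma_n\sum_j\bigl(p_{nj}|g_j-f_n|^2+q_{nj}|f_j-g_n|^2\bigr)\Bigr].$$

**Definition 1.2** A schedule is *balanced* if there is a constant $c$ such that, for every finitely supported $\omega=(f,g)$,
$$\Bigl|\sum_n\bigl[\mu_n(g_{n+1}-g_n)+\nu_n(f_{n+1}-f_n)\bigr]\Bigr|\le c\|\omega\|_* .\tag{1.3}$$

In this paper we consider consistent monotone problems with demiclosed quasi-nonexpansive mappings that satisfy the step bound (3.1) below. We show that a schedule gives weak convergence to a point of $\Gamma$ for all such problems **if and only if it is balanced and $\sum\rho_n=\infty$** (Theorems 3.1 and 3.3). Without delays the backlogs vanish, and we recover the theorem of [4] under weaker hypotheses. Corollaries 3.4 and 3.5 give explicit forms of the criterion. Example 3.6 shows that variable delays of at most one step can cause divergence even for linear nonexpansive mappings, however small the constant step size.

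Several ideas in the proof have precedents. Counting the energy of messages in transit is the passivity argument used in control theory for constant delays [14, 15], and variable delays are known to destroy passivity [16]. A similar telescoping term occurs in Moudafi's analysis of alternating methods [2]. Divergent-series conditions on weights are familiar from finite-dimensional feasibility methods [17]. Our comparison of weak cluster points was suggested by the induction of Amemiya and Ando [18] on the number of operators; see also [19]. Here the number of messages in transit may be unbounded, and we replace that induction by a Gronwall inequality in their total weight.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We impose two conditions on $(F,\phi)$, and likewise on $(G,\varphi)$:

**(B1)** $F(x,y)+F(y,x)\le0$ for all $x,y\in C$.

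**(B2)** For all $r>0$ and $x\in H_1$, there is $u\in\operatorname{dom}\phi$ such that
$$F(u,u')+\phi(u')-\phi(u)+\tfrac1r\langle u'-u,u-x\rangle\ge0\quad\forall u'\in C.$$

Both hold in the setting of [4]; see (A2) and Lemma 2.1 there. The following lemma is standard.

**Lemma 2.1** *Under* (B1) *and* (B2), *the point $u=:T_r^Fx$ is unique, and:*

1. *$\|u-\bar x\|^2\le\|x-\bar x\|^2-\|x-u\|^2$ for all $\bar x\in MEP(F,\phi)$;*
2. *if $u_k=T^F_{r_k}x_k\rightharpoonup\bar x$ and $(x_k-u_k)/r_k\to0$, then $\bar x\in MEP(F,\phi)$.*

*Proof* For $u\in\operatorname{dom}\phi$, let $Mu$ be the set of $w$ with $F(u,u')+\phi(u')-\phi(u)\ge\langle w,u'-u\rangle$ for all $u'\in C$. Then $M^{-1}0=MEP(F,\phi)$, and $M$ is monotone by (B1). By (B2), $I+rM$ is surjective. Hence $M$ is maximal monotone and $T_r^F=(I+rM)^{-1}$. Resolvents are firmly nonexpansive, and a maximal monotone graph is sequentially weak-to-strong closed [20]. □

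**Definition 2.2** A mapping $T$ is *demiclosed* if $w_k\rightharpoonup w$ and $w_k-Tw_k\to0$ imply $Tw=w$. It is *semi-compact* if every bounded sequence with $w_k-Tw_k\to0$ has a strongly convergent subsequence.

Nonexpansive mappings are demiclosed by Browder's principle [20].

We represent a schedule by a weighted directed graph. Its vertices are the pairs $(n,i)$ with $n\ge1$ and $i\in\{1,2\}$, and $n$ is called the *time* of the vertex. For $j\le n$, there is an arc from $(j,2)$ to $(n,1)$ of weight $\gamma_np_{nj}$, and an arc from $(j,1)$ to $(n,2)$ of weight $\gamma_nq_{nj}$. An arc $e$ has tail $e^-$, head $e^+$ and weight $\pi_e$.

We regard $\omega=(f,g)$ as the function $\omega(n,1)=f_n$, $\omega(n,2)=g_n$. For finitely supported $\omega$, define
$$\Lambda(\omega)=\sum_e\pi_e\bigl(\omega(e^-)-\omega(e^+)\bigr).$$
This series converges absolutely. Since the rows of $p$ and $q$ sum to $1$, telescoping gives
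$$\Lambda(\omega)=\sum_{n,j}\gamma_n\bigl[p_{nj}(g_j-g_n)+q_{nj}(f_j-f_n)\bigr]=-\sum_n\bigl[\mu_n(g_{n+1}-g_n)+\nu_n(f_{n+1}-f_n)\bigr].$$
Thus (1.3) says that $|\Lambda(\omega)|\le c\|\omega\|_*$.

Let $I=[s,t)$ be an interval of integers. We say that a vertex lies in $I$ if its time does. Let $\mathrm{In}(I)$ be the set of arcs with head in $I$ and tail outside $I$, and let $\mathrm{Out}(I)$ be the set of arcs with tail in $I$ and head outside $I$. Their total weights are denoted by $\operatorname{in}(I)$ and $\operatorname{out}(I)$. Let $E_I(\omega)$ be the sum of those terms of $E(\omega)$ that involve only vertices in $I$; we use this notation also for vector-valued functions. Finally, put
$$W_I(\omega)=\sum_{e^+\text{ in }I}\pi_e\bigl(\omega(e^-)-\omega(e^+)\bigr).$$
Comparing the sums arc by arc, we obtain, for every $\omega$,
$$W_I(\omega)=\Lambda(\omega1_I)+\sum_{e\in\mathrm{In}(I)}\pi_e\omega(e^-)-\sum_{e\in\mathrm{Out}(I)}\pi_e\omega(e^-).\tag{2.1}$$

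**Lemma 2.3** *For a balanced schedule, $m:=\sup_n(\mu_n+\nu_n)$ is finite, and $\operatorname{in}(I),\operatorname{out}(I)\le m$ for all $I$. Moreover, there are numbers $\varepsilon_s\to0$ such that*
$$|\Lambda(\omega1_I)|\le\varepsilon_s\Bigl(\max_I|\omega|+E_I(\omega)^{1/2}\Bigr)\tag{2.2}$$
*for all $\omega$ and $I=[s,t)$. In particular, $|\operatorname{in}(I)-\operatorname{out}(I)|\le\varepsilon_s$.*

*Proof* For $f=g=1_{[1,n]}$ we have $\Lambda(\omega)=\mu_n+\nu_n$ and $E(\omega)=2+\mu_n+\nu_n$. So (1.3) implies $m<\infty$. The arcs of $\mathrm{In}(I)$ are counted in $\mu_{s-1}+\nu_{s-1}$, and those of $\mathrm{Out}(I)$ in $\mu_{t-1}+\nu_{t-1}$.

Let $\nabla\omega$ be the family of weighted differences whose squares sum to $E(\omega)$. The map $\omega\mapsto(\omega,\nabla\omega)$ embeds the finitely supported functions, with norm $\|\cdot\|_*$, isometrically in $c_0\oplus_1\ell^2$. By the Hahn–Banach theorem,
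$$\Lambda(\omega)=\langle\psi_1,\omega\rangle+\langle\psi_2,\nabla\omega\rangle\quad\text{for some }\psi_1\in\ell^1,\ \psi_2\in\ell^2 .$$
If $\omega$ vanishes before time $s$, only tails of $\psi_1,\psi_2$ contribute. Hence $|\Lambda(\omega)|\le\varepsilon_s'\|\omega\|_*$ for such $\omega$, with $\varepsilon_s'\to0$. Now (2.2) follows from
$$E(\omega1_I)\le E_I(\omega)+(4+2m)\max_I|\omega|^2 .$$
For the last assertion, take $\omega\equiv1$ in (2.1) and (2.2). □

For the converse theorem we need the contributions of the two blocks separately:
$$W^1_N(\omega)=\sum_{n<N}\gamma_n\sum_jp_{nj}(g_j-f_n),\qquad W^2_N(\omega)=\sum_{n<N}\gamma_n\sum_jq_{nj}(f_j-g_n).$$
For finitely supported $\omega$, both series converge absolutely as $N\to\infty$, and their sum tends to $\Lambda(\omega)$.

**Lemma 2.4** *If $\sum\gamma_n=\infty$ and the schedule is not balanced, then there is $\omega$ with $\|\omega\|_*\le1$ and $W_N^i(\omega)\to+\infty$ for $i=1,2$.*

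*Proof* We first show that there are finitely supported $\omega$, with $\|\omega\|_*$ arbitrarily small, such that
$$\inf_NW_N^i(\omega)\ge-1,\qquad\lim_NW_N^i(\omega)>\tfrac14\qquad(i=1,2).\tag{2.3}$$

*Case 1: $\{\mu_n+\nu_n\}$ is unbounded.* By symmetry, assume that $\mu_n\ge\nu_n$ and $\mu_n\to\infty$ along a subsequence. For such $n$, let $\chi=1_{[1,n]}$ and $\Sigma=\sum_{k\le n}\gamma_k$.

For the pair $(\chi,\chi)$, the sums $W_N^1$ and $W_N^2$ increase from $0$ to $\mu_n$ and $\nu_n$, respectively, and $E=2+\mu_n+\nu_n$. For the pair $(\chi,0)$, the sum $W^1_N$ decreases from $0$ to $-\Sigma$, the sum $W^2_N$ increases from $0$ to $\Sigma+\nu_n$, and $E=1+2\Sigma+\nu_n$. Therefore
$$\omega=\frac2{\mu_n}(\chi,\chi)+\frac1{\Sigma+\nu_n}(\chi,0)$$
satisfies (2.3), and $\|\omega\|_*\to0$ along the subsequence.

*Case 2: $m=\sup(\mu_n+\nu_n)<\infty$.* Put $D_N=W_N^1-W_N^2$. We claim that there is no constant $c$ such that
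$$|\Lambda(\omega)|\le c\Bigl(\|\omega\|_*+\sup_N|D_N(\omega)|\Bigr)\tag{2.4}$$
for all finitely supported $\omega$.

Suppose that (2.4) holds. A continuous linear functional on convergent sequences has the form $\sum_N\psi_ND_N+\psi_\infty\lim D_N$ with $\psi\in\ell^1$. So the Hahn–Banach theorem gives
$$\Lambda(\omega)=\Lambda_0(\omega)+\sum_n\kappa_n\bigl(D_{n+1}(\omega)-D_n(\omega)\bigr),\qquad|\Lambda_0(\omega)|\le c\|\omega\|_*,\tag{2.5}$$
where $\kappa_n=\psi_\infty+\sum_{N>n}\psi_N$ has bounded variation.

Take $f=\kappa1_{[1,N)}$ and $\omega=(f,-f)$, and put $Z_N=\sum_{n<N}\gamma_n\kappa_n^2$. Uniformly in $N$,
$$\sum_{n,j}\gamma_n(p_{nj}+q_{nj})|f_j-f_n|\le m\sum_n|f_{n+1}-f_n|=O(1).$$
Hence the $n$th terms of $W^1$ and $W^2$ are $-2\gamma_nf_n$ and $2\gamma_nf_n$, up to errors of total absolute size $O(1)$. It follows that $\Lambda(\omega)=O(1)$ and that the series in (2.5) equals $-4Z_N+O(1)$. The same estimate gives $E(\omega)=O(1+Z_N)$. Thus (2.5) yields $Z_N=O(1+Z_N^{1/2})$, so $Z=\sum\gamma_n\kappa_n^2<\infty$.

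For any finitely supported $\omega$, the Cauchy–Schwarz inequality now bounds the series in (2.5) by $(2ZE(\omega))^{1/2}$. The schedule is then balanced, a contradiction. This proves the claim.

Given a small $\eta>0$, we may therefore choose a finitely supported $\omega$ with
$$\|\omega\|_*+\sup_N|D_N(\omega)|\le\eta,\qquad|\Lambda(\omega)|>1 .$$
Let $N$ be the first index with $|W_N^1(\omega)+W_N^2(\omega)|\ge1$. After a change of sign, this sum is positive. Then $W_n^i(\omega)\ge-(1+\eta)/2$ for $n<N$, and $W_N^i(\omega)\ge(1-\eta)/2$.

Put $\omega'=\omega1_{[1,N)}$. We have $W_n^i(\omega')=W_n^i(\omega)$ for $n\le N$, and $|W_n^i(\omega')-W_N^i(\omega)|\le m\eta$ for $n>N$. Also $\|\omega'\|_*\le(1+\sqrt{3+m})\eta$. For small $\eta$, the function $\omega'$ satisfies (2.3).

*Construction of $\omega$.* Note that $|W_N^i(\omega)|\le2\|\omega\|_\infty\sum_{n<N}\gamma_n$. Hence we can choose, successively, functions $\omega^k$ satisfying (2.3) and integers $1=N_0<N_1<\cdots$ such that
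$$\|\omega^k\|_*\le2^{-k},\qquad|W_N^i(\omega^k)|\le2^{-k}\ \ (N\le N_{k-1}),\qquad W_N^i(\omega^k)\ge\tfrac14\ \ (N\ge N_k).$$
Then $\omega=\sum_{k\ge1}\omega^k$ has $\|\omega\|_*\le1$, and $W_N^i(\omega)\ge(k-1)/4-2$ for $N_{k-1}\le N\le N_k$. □

## 3 Main results

**Theorem 3.1** *Let $(F,\phi)$ and $(G,\varphi)$ satisfy* (B1) *and* (B2). *Let $T,S$ be demiclosed and quasi-nonexpansive, and suppose that $\Gamma\ne\emptyset$. Let $\{(x_n,y_n)\}$ be generated by* (1.2) *from any point of $H_1\times H_2$, with a schedule as in Definition* 1.1. *Assume that there is $\varepsilon>0$ such that, for each $n$,*
$$\rho_n\max\{\lambda_A,\lambda_B\}\le1-\varepsilon,\quad\text{or step $n$ is undelayed and }\rho_n(\lambda_A+\lambda_B)\le2-2\varepsilon.\tag{3.1}$$
*If $\sum\rho_n=\infty$ and the schedule is balanced, then:*

(I) *$\{(x_n,y_n)\}$ converges weakly to a point of $\Gamma$.*

(II) *The convergence is strong whenever $T$ and $S$ are semi-compact.*

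*Proof* Write $z_n=(x_n,y_n)$, $a_n=Au_n$ and $b_n=Bv_n$. Let $o$ be the $H_3$-valued function on the vertices given by $o(n,1)=a_n$, $o(n,2)=b_n$. For the first block, put
$$h_n=A^*\sum_jp_{nj}(a_n-b_j),\qquad w_n=u_n-\rho_nh_n,\qquad\delta_n=\sum_jp_{nj}\|a_n-b_j\|^2,$$
$$\xi_n=u_n-x_n+\theta_n(Tw_n-w_n).$$
Then $\|h_n\|^2\le\lambda_A\delta_n$ and
$$x_{n+1}-x_n=\xi_n-\gamma_nh_n.\tag{3.2}$$
For $x\in K_1$, define
$$\ell_n(x)=\|x_n-x\|^2-\|u_n-x\|^2+\theta_n\bigl(\|w_n-x\|^2-\|Tw_n-x\|^2\bigr).$$
By Lemma 2.1, quasi-nonexpansiveness and expansion of the squares,
$$\ell_n(x)\ge\|x_n-u_n\|^2,\qquad\ell_n(x)-\ell_n(\bar x)=2\langle\xi_n,x-\bar x\rangle\qquad(x,\bar x\in K_1).\tag{3.3}$$
A tilde marks the corresponding quantities of the second block. We prove conclusion (I) in three steps.

**Step 1. Boundedness and summability.**

Fix $(\bar x,\bar y)\in\Gamma$ and let $\zeta=A\bar x=B\bar y$. The identity for the squared norm of a convex combination gives
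$$\begin{aligned}\|x_{n+1}-\bar x\|^2={}&\|x_n-\bar x\|^2-\ell_n(\bar x)-\alpha_n\theta_n\|u_n-Tw_n\|^2\\&-2\gamma_n\langle h_n,u_n-\bar x\rangle+\gamma_n\rho_n\|h_n\|^2.\end{aligned}$$
Moreover,
$$-2\langle h_n,u_n-\bar x\rangle=\sum_jp_{nj}\bigl(\|b_j-\zeta\|^2-\|a_n-\zeta\|^2\bigr)-\delta_n .$$

Put $V_n=\|x_n-\bar x\|^2+\|y_n-\bar y\|^2$ and $\omega=\|o-\zeta\|^2$. Add the relations for the two blocks and use (3.1), noting that $\delta_n=\tilde\delta_n$ at an undelayed step. We obtain
$$V_{n+1}+d_n\le V_n+W_{[n,n+1)}(\omega),\tag{3.4}$$
where
$$d_n=\ell_n(\bar x)+\tilde\ell_n(\bar y)+\alpha(1-\beta)\bigl(\|u_n-Tw_n\|^2+\|v_n-S\tilde w_n\|^2\bigr)+\varepsilon\gamma_n(\delta_n+\tilde\delta_n).$$

For $I=[s,t)$, let $R_I=\max_{n\in I}V_n$ and $d_I=\sum_{n\in I}d_n$. The constants $c_1,c_2,c_3$ below do not depend on $I$. We have
$$\|u_{n+1}-u_n\|\le\|u_{n+1}-x_{n+1}\|+\|u_n-Tw_n\|,$$
and likewise for $v_n$, so
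$$E_I(o)\le c_1d_I.\tag{3.5}$$
Since $\|u_n-\bar x\|\le\|x_n-\bar x\|$ and $\|v_n-\bar y\|\le\|y_n-\bar y\|$, we have $\max_I\omega\le c_2R_I$. Consequently $E_I(\omega)\le4c_1c_2R_Id_I$.

Sum (3.4) over $I$, apply (2.1) and (2.2), and discard the nonpositive outgoing term. This gives
$$V_t+d_I\le L_s+c_3\varepsilon_s(R_I+d_I),\qquad L_s:=V_s+m\max_{[1,s)}\omega .$$
Fix $s\ge2$ with $c_3\varepsilon_s\le1/2$. Then $V_t+d_I/2\le L_s+R_I/2$ for all $t>s$. Induction on $t$ yields $V_t\le2L_s$ and $d_I\le4L_s$. Hence $\{z_n\}$ is bounded, and
$$\sum_nd_n<\infty\quad\text{for every }(\bar x,\bar y)\in\Gamma.\tag{3.6}$$

Since $\rho_n^2=O(\gamma_n)$, each of $x_n-u_n$, $u_n-w_n$, $w_n-Tw_n$ and $x_{n+1}-x_n$ tends to $0$. The same holds in the second block. By Lemma 2.1 and demiclosedness, every weak cluster point of $\{x_n\}$ lies in $K_1$, and every weak cluster point of $\{y_n\}$ lies in $K_2$.

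**Step 2. Every weak cluster point of $\{z_n\}$ lies in $\Gamma$.**

Let $z_{s_k}\rightharpoonup(x',y')\in K_1\times K_2$. Since $\sum\gamma_n=\infty$, there are intervals $J_k$ beginning at $s_k$ with
$$m+1\le\sum_{n\in J_k}\gamma_n\le m+1+\sup_n\gamma_n .$$
By the Cauchy–Schwarz inequality and (3.6),
$$\sum_{n\in J_k}\gamma_n\bigl(\|h_n\|+\|\tilde h_n\|\bigr)\to0.\tag{3.7}$$

The arcs with heads $(n,1)$, $n\in J_k$, have total weight at least $m+1$. Those with tails outside $J_k$ have total weight at most $m$, so the remaining arcs have total weight at least $1$. Hence there are $t_k,j_k\in J_k$ with
$$\|a_{t_k}-b_{j_k}\|^2\le\sum_{n\ge s_k}\gamma_n\delta_n\to0 .$$
Passing to a subsequence, assume that $x_{t_k}\rightharpoonup\bar x$ and $y_{j_k}\rightharpoonup\bar y$. Then $A\bar x=B\bar y$, and so $(\bar x,\bar y)\in\Gamma$ by Step 1.

From (3.2), (3.3) and (3.7),
$$2\langle x_{t_k}-x_{s_k},x'-\bar x\rangle=\sum_{s_k\le n<t_k}\bigl(\ell_n(x')-\ell_n(\bar x)\bigr)+o(1)\ge-\sum_{n\ge s_k}\ell_n(\bar x)+o(1).$$
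The right side tends to $0$ by (3.6), and the left side tends to $-2\|x'-\bar x\|^2$. Thus $x'=\bar x$. The same argument on $[s_k,j_k)$ gives $y'=\bar y$, so $(x',y')\in\Gamma$. In particular,
$$a_n-b_n\rightharpoonup0.\tag{3.8}$$

**Step 3. The weak cluster point is unique.**

The usual Opial argument is not available, since we have not shown that $V_n$ converges. For $\vartheta\ge0$, let $\Phi(\vartheta)$ be the supremum of $\|z''-z'\|$ over all pairs $z',z''$ for which there are intervals $I_k=[s_k,t_k)$, possibly empty, with
$$t_k\ge s_k\to\infty,\qquad z_{s_k}\rightharpoonup z',\qquad z_{t_k}\rightharpoonup z'',\qquad\limsup_k\operatorname{in}(I_k)\le\vartheta.\tag{3.9}$$
The function $\Phi$ is bounded and nondecreasing. By Lemma 2.3, $\operatorname{in}$ may be replaced by $\operatorname{out}$ in (3.9). If intervals satisfy only the first and last conditions of (3.9), extraction of subsequences shows that
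$$\limsup_k|\langle x_{t_k}-x_{s_k},h\rangle|\le\Phi(\vartheta)\|h\|\qquad(h\in H_1).\tag{3.10}$$

Take $z'=(x',y')$, $z''=(x'',y'')$ and $I_k$ as in (3.9). We may assume that $\operatorname{in}(I_k)\to\vartheta_0\le\vartheta$; then $\operatorname{out}(I_k)\to\vartheta_0$ as well. By Step 2, $z',z''\in\Gamma$. We now put
$$\zeta=A(x''-x')=B(y''-y'),\qquad\omega=\langle o,\zeta\rangle,\qquad X_n=\langle x_n,A^*\zeta\rangle .$$
By (3.3) and (3.6), the series $\sum\langle\xi_n,x''-x'\rangle$ and $\sum\langle\tilde\xi_n,y''-y'\rangle$ converge absolutely. So (3.2) gives
$$\|z''-z'\|^2=\lim_k\langle z_{t_k}-z_{s_k},z''-z'\rangle=\lim_kW_{I_k}(\omega).$$
The function $\omega$ is bounded, and $E(\omega)<\infty$ by (3.5) and (3.6). Hence (2.1) and (2.2) give
$$\|z''-z'\|^2=\lim_k\Bigl[\sum_{e\in\mathrm{In}(I_k)}\pi_e\omega(e^-)-\sum_{e\in\mathrm{Out}(I_k)}\pi_e\omega(e^-)\Bigr].\tag{3.11}$$

In the first sum we may replace $\omega(e^-)$ by $\omega(e^+)$, because the error is at most
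$$\|\zeta\|\Bigl(m\sum_{n\ge s_k}\gamma_n(\delta_n+\tilde\delta_n)\Bigr)^{1/2}\to0 .$$
Also $\omega(n,i)-X_n\to0$ for $i=1,2$ by Step 1 and (3.8), and $X_{n+1}-X_n\to0$.

For $n\in I_k$, let $\pi^{\rm in}_{k,n}$ be the weight of the arcs of $\mathrm{In}(I_k)$ with head at time $n$. Let $\pi^{\rm out}_{k,n}$ be the weight of the arcs of $\mathrm{Out}(I_k)$ with tail at time $n$. Up to a term tending to $0$, the bracket in (3.11) equals
$$\sum_{n\in I_k}\pi^{\rm in}_{k,n}(X_n-X_{s_k})+\sum_{n\in I_k}\pi^{\rm out}_{k,n}(X_{t_k}-X_{n+1})+\bigl[\operatorname{in}(I_k)X_{s_k}-\operatorname{out}(I_k)X_{t_k}\bigr].\tag{3.12}$$
The last bracket tends to $-\vartheta_0\|\zeta\|^2\le0$.

For $0\le\eta<\operatorname{in}(I_k)$, let $n_k(\eta)$ be the index $n\in I_k$ with
$$\sum_{l<n}\pi^{\rm in}_{k,l}\le\eta<\sum_{l\le n}\pi^{\rm in}_{k,l}.$$
The first sum in (3.12) equals
$$\int_0^{\operatorname{in}(I_k)}\bigl(X_{n_k(\eta)}-X_{s_k}\bigr)\,d\eta,$$
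and $\operatorname{in}([s_k,n_k(\eta)))\le\eta$ by construction. The integrands are uniformly bounded. By (3.10) and the reverse Fatou lemma, the upper limit of this sum is at most $\|A^*\zeta\|\int_0^{\vartheta_0}\Phi(\eta)\,d\eta$.

For the second sum, choose $n=n_k'(\eta)$ with
$$\sum_{l>n}\pi^{\rm out}_{k,l}\le\eta<\sum_{l\ge n}\pi^{\rm out}_{k,l}.$$
Then $\operatorname{out}([n_k'(\eta)+1,t_k))\le\eta$, and the same argument gives the same bound.

Since $\|A^*\zeta\|\le\lambda_A\|z''-z'\|$, we conclude that $\|z''-z'\|\le2\lambda_A\int_0^\vartheta\Phi(\eta)\,d\eta$. Taking the supremum over $z',z''$ gives
$$\Phi(\vartheta)\le2\lambda_A\int_0^\vartheta\Phi(\eta)\,d\eta\qquad(\vartheta\ge0).$$
By Gronwall's inequality, $\Phi\equiv0$. Any two weak cluster points satisfy (3.9) with $\vartheta=m$ and suitable intervals, so they coincide. This proves (I).

We turn to conclusion (II). The sequence $\{w_n\}$ is bounded, $w_n-Tw_n\to0$, and $w_n-x_n\to0$. If $T$ is semi-compact, every subsequence of $\{x_n\}$ therefore has a strongly convergent subsequence. Its limit must be the weak limit found in (I), so $\{x_n\}$ converges strongly. The same argument applies to $\{y_n\}$. □

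If all steps are undelayed, then $\mu_n=\nu_n=0$ and (1.3) holds. This gives the following result, which contains Theorem 3.1 of [4].

**Corollary 3.2** *Let the problem data be as in Theorem* 3.1. *Suppose that $0<\alpha\le\alpha_n\le\beta<1$ and $\inf r_n>0$, and that $\{\rho_n\}$ is a bounded nonnegative sequence with*
$$\sup_n\rho_n(\lambda_A+\lambda_B)<2,\qquad\sum_n\rho_n=\infty .$$
*Then conclusions* (I) *and* (II) *hold for* (1.1).

In particular, $\rho_n$ may vanish on arbitrarily long intervals, during which the blocks do not communicate.

Next we show that the two conditions of Theorem 3.1 are necessary, for every schedule.

**Theorem 3.3** *Fix a schedule which has $\sum\rho_n<\infty$ or is not balanced. Then there are data satisfying all the other hypotheses of Theorem* 3.1, *and an initial point, for which* (1.2) *does not converge to a point of $\Gamma$. One can take spaces of dimension at most two, zero equilibrium data, and continuous, hence semi-compact, mappings $T,S$. If $\sum\rho_n=\infty$, one can also arrange that $\|x_n\|\to\infty$ and $\|y_n\|\to\infty$.*

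*Proof* Take $C=H_1$, $Q=H_2$, $F=G=0$, $\phi=\varphi=0$ and $H_3=\mathbb R$. Then $u_n=x_n$ and $v_n=y_n$. Fix $\lambda>0$ with $\lambda\sup\rho_n\le1/2$. Below, $\lambda_A,\lambda_B\le\lambda$, so (3.1) holds.

Suppose first that $\sum\rho_n<\infty$. Let $H_1=H_2=\mathbb R$, let $T,S$ be the identity, and take $A=\sqrt\lambda$, $B=0$, $x_1=1$. Then $\Gamma=\{0\}\times\mathbb R$, whereas $x_n\to\prod_k(1-\lambda\gamma_k)>0$.

Now suppose that $\sum\rho_n=\infty$ and the schedule is not balanced. Let $H_1=H_2=\mathbb R^2$ and $A(a,h)=B(a,h)=\sqrt\lambda\,a$. Take $\omega=(f,g)$ from Lemma 2.4 and put
$$a_n=\sqrt{2+f_n},\qquad b_n=\sqrt{2+g_n}.$$
These numbers lie in $[1,\sqrt3]$, and $E((a,b))\le E(\omega)\le1$. We construct $T,S$ so that $a_n,b_n$ are the first coordinates of $x_n,y_n$.

Define
$$a_n'=a_n-\lambda\rho_n\sum_jp_{nj}(a_n-b_j),\qquad a_n''=a_n+\frac{a_{n+1}-a_n}{\theta_n},\qquad e_n=(a_n')^2-(a_n'')^2 .$$
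The sequences $a_n',a_n''$ are bounded. Since $E((a,b))<\infty$, their difference is square summable, and so $\sum e_n^2<\infty$. Furthermore,
$$\theta_n\bigl((a_n')^2-a_n^2\bigr)\ge\lambda\gamma_n\sum_jp_{nj}\bigl(g_j-f_n-(a_n-b_j)^2\bigr),$$
$$\theta_n\bigl((a_n'')^2-a_n^2\bigr)\le a_{n+1}^2-a_n^2+\frac{(a_{n+1}-a_n)^2}{1-\beta}.$$
Consequently, for some constant $c$ and all $N$,
$$\sum_{n<N}\theta_ne_n\ge\lambda W_N^1(\omega)-c.\tag{3.13}$$

Starting from a large $h_1>0$, define
$$h_n''=\sqrt{h_n^2+e_n-\eta_n},\qquad h_{n+1}=\alpha_nh_n+\theta_nh_n'',$$
where $\eta_n\in(0,2^{-n})$ is chosen so that $h_{n+1}\notin\{h_1,\dots,h_n\}$. As long as $h_n^2\ge2+\sup_k|e_k|$, this is well defined and $|h_n''-h_n|\le|e_n-\eta_n|$. Hence
$$h_{n+1}^2=h_n^2+\theta_n(e_n-\eta_n)-\alpha_n\theta_n(h_n''-h_n)^2\ge h_n^2+\theta_n(e_n-\eta_n)-(e_n-\eta_n)^2 .$$
By (3.13), this yields
$$h_N^2\ge h_1^2+\lambda W_N^1(\omega)-c',$$
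with $c'$ independent of $N$, $h_1$ and the $\eta_n$. The sequence $W_N^1(\omega)$ tends to $+\infty$ and so is bounded below. For large $h_1$, induction therefore shows that the construction never stops and that $h_n\to\infty$.

The points $w_n=(a_n',h_n)$ are distinct and tend to infinity. The points $t_n=(a_n'',h_n'')$ satisfy $\|t_n\|^2=\|w_n\|^2-\eta_n$. Choose continuous functions $\chi_n:\mathbb R^2\to[0,1]$ with $\chi_n(w_n)=1$ and with pairwise disjoint supports of diameter at most $1$. Put
$$Tw=\sum_n\chi_n(w)\frac{\|w\|}{\|w_n\|}\,t_n .$$
The sum is locally finite, so $T$ is continuous. Also $Tw_n=t_n$, $T0=0$, and $\|Tw\|<\|w\|$ for $w\ne0$. Hence $T$ is demiclosed and quasi-nonexpansive, with $\operatorname{Fix}T=\{0\}$.

Construct $S$ and $\tilde h_n$ in the same way, exchanging $a$ and $b$ and using $q$ and $W^2$. Then $\Gamma=\{(0,0)\}$. Since
$$\alpha_n(a_n,h_n)+\theta_nt_n=(a_{n+1},h_{n+1}),$$
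and likewise in the second block, the points $x_n=(a_n,h_n)$ and $y_n=(b_n,\tilde h_n)$ satisfy (1.2). Both sequences tend to infinity in norm. □

The next two corollaries make the balance condition explicit.

**Corollary 3.4** *A schedule is balanced if each of $\{\mu_n\}$ and $\{\nu_n\}$ is the sum of a sequence of bounded variation and a square summable sequence. If $p=q$ and the delays are bounded, that is, $p_{nj}=0$ for $n-j>D$ with some fixed $D$, then this condition is also necessary.*

*Proof* For sufficiency, apply summation by parts in (1.3) to the parts of bounded variation, and the Cauchy–Schwarz inequality to the square summable parts.

For necessity, bounded delays give $E((f,f))\le c\sum|f_{n+1}-f_n|^2$. By (1.3) and the Hahn–Banach theorem, there are $\psi\in\ell^1$ and $\psi'\in\ell^2$ such that
$$\sum_n\mu_n(f_{n+1}-f_n)=\sum_n\psi_nf_n+\sum_n\psi_n'(f_{n+1}-f_n)$$
for all finitely supported $f$. The choice $f=1_{[1,n]}$ gives $\mu_n=\psi_n'-\sum_{l\le n}\psi_l$. □

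For example, all bounded delay patterns are balanced when $\sum\rho_n^2<\infty$. Delays that grow linearly are also possible. If $\gamma_n=\gamma/n$ and both blocks read message $\lceil n/2\rceil$ at step $n$, then
$$\mu_n=\nu_n=\gamma\sum_{k=n+1}^{2n}\frac1k$$
increases to $\gamma\log2$. This schedule is balanced and has $\sum\rho_n=\infty$.

**Corollary 3.5** *Let $\alpha_n\equiv\alpha\in(0,1)$, $\rho_n\equiv\rho>0$ and $\inf r_n>0$. Suppose that step $n$ of* (1.2) *reads the single messages $Bv_{\tau(n)}$ and $Au_{\sigma(n)}$, where $1\le\tau(n),\sigma(n)\le n$ and $\tau(n),\sigma(n)\to\infty$. The following are equivalent:*

1. *Conclusions* (I) *and* (II) *hold for all initial points and all problem data as in Theorem* 3.1 *with $\rho\max\{\lambda_A,\lambda_B\}<1$.*
2. *All but finitely many positive integers have exactly one preimage under $\tau$ and exactly one under $\sigma$.*

*Proof* By Theorem 3.1, Theorem 3.3 and the choice of $\lambda$ in its proof, statement 1 holds exactly when the schedule is balanced. With $\gamma=(1-\alpha)\rho$, we have
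$$\mu_j-\mu_{j-1}=\gamma\bigl(\#\tau^{-1}(j)-1\bigr),\qquad\nu_j-\nu_{j-1}=\gamma\bigl(\#\sigma^{-1}(j)-1\bigr).$$
Under statement 2 the backlogs are eventually constant, and Corollary 3.4 applies.

Conversely, suppose that the schedule is balanced. Apply (2.2) with $I=[j,j+1)$ and with $\omega$ the indicator of the vertex $(j,2)$. This gives
$$\gamma\,\bigl|\#\tau^{-1}(j)-1\bigr|\le\varepsilon_j\bigl(1+\sqrt{2\gamma}\bigr)\to0 .$$
Hence $\#\tau^{-1}(j)=1$ for large $j$. The vertex $(j,1)$ gives the same conclusion for $\sigma$. □

Statement 2 allows arbitrary constant delays, which may differ in the two directions. It also allows unbounded delays with reordering, such as $\tau(2^k)=2^{k-1}$ for $k\ge1$ and $\tau(n)=n$ otherwise.

The mappings in Theorem 3.3 are only quasi-nonexpansive, and we do not claim that balance is necessary for every schedule when $T,S$ are required to be nonexpansive. However, a condition beyond boundedness of the delays is needed even for linear isometries.

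**Example 3.6** Fix any constants $\alpha,\rho\in(0,1)$, and put $\theta=1-\alpha$, $\gamma=\theta\rho$. Let $H_1=H_2=C=Q=\mathbb C$, regarded as $\mathbb R^2$, with zero equilibrium data. Take
$$Ax=Bx=\operatorname{Re}x,\qquad Tx=Sx=e^{it}x,$$
where $t>0$ is small. Then $\Gamma=\{(0,0)\}$. With $x_1=y_1=1$ and $\sigma=\tau$, we have $x_n=y_n$ for all $n$.

Write $\vartheta_n=\arg x_n$. Define $\tau(n)=n-1$ if $n\ge2$, step $n-1$ was undelayed, and $\sin2\vartheta_n\ge1/2$. Otherwise put $\tau(n)=n$. At an undelayed step,
$$x_{n+1}/x_n=\alpha+\theta e^{it}=1+i\theta t+O(t^2).$$
At a delayed step, $x_{n+1}$ contains the additional term $-\gamma e^{it}\operatorname{Re}(x_n-x_{n-1})$, so
$$x_{n+1}/x_n=1+\tfrac12\gamma\theta t\sin2\vartheta_n+i\theta t\,(1-\gamma\sin^2\vartheta_n)+O(t^2).$$
The error terms are uniform in $n$.

For small $t$, each step increases the argument by an amount between $(1-\gamma)\theta t/2$ and $2\theta t$. A full revolution therefore takes $O(1/t)$ steps, of which at least $c/t$ are delayed, with $c>0$ independent of $t$. During each revolution, $\log|x_n|$ increases by at least $c\gamma\theta/4-O(t)$, which is positive for small $t$. Thus $|x_n|\to\infty$, although no delay exceeds one step.

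## 4 Applications

### 4.1 Split equality mixed variational inequalities with delayed coupling

Let $B_1:C\to H_1$ and $B_2:Q\to H_2$ be monotone and Lipschitz continuous. This includes the inverse strongly monotone mappings considered in [4]. We seek $x^*\in\operatorname{Fix}T\cap\operatorname{dom}\phi$ and $y^*\in\operatorname{Fix}S\cap\operatorname{dom}\varphi$ such that
$$\begin{cases}\langle B_1x^*,x-x^*\rangle+\phi(x)-\phi(x^*)\ge0&\forall x\in C,\\ \langle B_2y^*,y-y^*\rangle+\varphi(y)-\varphi(y^*)\ge0&\forall y\in Q,\\ Ax^*=By^*.\end{cases}\tag{4.1}$$
Put $F(x,u)=\langle B_1x,u-x\rangle$ and $G(y,v)=\langle B_2y,v-y\rangle$. Monotonicity gives (B1). The problem in (B2) is a mixed variational inequality with a strongly monotone Lipschitz operator, so it is solvable by the contraction principle. Theorem 3.1 yields the following result.

**Theorem 4.1** *Let $T,S$ be demiclosed and quasi-nonexpansive, and suppose that* (4.1) *has a solution. Take a balanced schedule satisfying* (3.1) *and $\sum\rho_n=\infty$. Then* (1.2), *with the above $F,G$, converges weakly to a solution of* (4.1). *The convergence is strong if $T,S$ are semi-compact.*

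### 4.2 Split equality convex minimization with delayed coupling

Take $F=G=0$, and extend $\phi,\varphi$ by $+\infty$ outside $C,Q$. Conditions (B1) and (B2) hold, and the first line of (1.2) becomes
$$u_n=\operatorname{prox}_{r_n\phi}x_n,\qquad v_n=\operatorname{prox}_{r_n\varphi}y_n .$$
Theorem 3.1 then takes the following form.

**Theorem 4.2** *Let $T,S$ be demiclosed and quasi-nonexpansive, and suppose that*
$$\Gamma=\{(x,y):x\in\operatorname{Fix}T\cap\operatorname{argmin}\phi,\ y\in\operatorname{Fix}S\cap\operatorname{argmin}\varphi,\ Ax=By\}\ne\emptyset .$$
*For every balanced schedule satisfying* (3.1) *and $\sum\rho_n=\infty$, the sequence* (1.2) *converges weakly to a point of $\Gamma$. The convergence is strong if $T,S$ are semi-compact.*

The counterexamples of Theorem 3.3 have zero equilibrium data, so they belong to both classes of this section. Hence balance and $\sum\rho_n=\infty$ are also necessary for the conclusions of Theorems 4.1 and 4.2 to hold for all admissible data.
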